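# Keeping Service Intact During k-Facility Relocation: Tight Bounds on Spare Facilities in Planar Road Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $k$-Facility Relocation ($k$-FR) problem treats its $k$ moves as simultaneous. Carried out one by one, even an optimal relocation can make service worse on the way. We ask how many *spare* facilities, temporarily open at existing or candidate sites, are needed to prevent this. Suppose that $g$ quantities must never exceed the larger of their initial and final values. Each may be the total distance or the expected distance of one mobile user. We prove that the worst-case answer on planar directed road networks is $\Theta(\min\{k,\sqrt{gk}\})$. Given the target layout, our schedule is computed in polynomial time and changes each site at most once. If road lengths are also symmetric and a factor $1+\varepsilon$ is tolerated, then $O(g^2/\varepsilon)$ spares suffice for every $k$. For the total distance alone, the answer in that setting is $\Theta(\min\{\sqrt k,1/\varepsilon\})$, up to an additive constant. With asymmetric lengths, $\Omega(\sqrt k)$ spares can be necessary under any fixed tolerance.

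**CCS CONCEPTS:** Theory of computation → Facility location and clustering; Graph algorithms analysis.

**KEYWORDS:** Facility Relocation, Reconfiguration, Planar Separator, Mobile Users

## 1 INTRODUCTION

Facility relocation adapts a service network to a population that has moved. In the $k$-FR problem of Wang, Li, Wang and Cui [17], each user appears at several reference locations of a directed road network. Up to $k$ facilities are replaced by candidate sites, so as to minimize the total expected distance from users to their nearest facilities.

That paper ends by examining kLNB, a heuristic that repeatedly makes the best single relocation. It fails when several moves help together but none helps alone. The same difficulty confronts an operator who already knows the optimal layout. Fire stations are not all moved on the same day, so the public is served by every intermediate layout. The operator could open all $k$ new stations before closing any old one, but would then have to run $k$ extra stations. This raises our question:

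*How many extra facilities are needed to carry out a relocation without degrading service on the way?*

There are two obstacles. Firstly, a user may lose her old facility before her new one opens. Avoiding this favors finishing one region before starting the next. Secondly, a relocation helps some locations and hurts others, and the losses must not arrive before the gains. This favors advancing in many regions at once, especially when a single mobile user gains in one region and loses in another.

We determine the cost of meeting both requirements. Our contributions are the following.

- On planar directed networks, $O(\sqrt{gk})$ spare facilities protect any $g$ weighted sums of distances, together with every individual location. The gains arrive at least in proportion to the number of sites closed (Theorem 5.6).
- On planar networks with symmetric lengths, $O(g^2/\varepsilon)$ spares protect the $g$ sums up to a factor $1+\varepsilon$, however large $k$ is (Theorem 5.9).
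- With facilities restricted to existing and candidate sites, the first bound has the optimal order for all $g\le k$. For $g=1$, the better of the two bounds has the optimal order, and the second fails without symmetry. These lower bounds hold even if sites may be reopened (Theorems 6.2 and 6.3).

Section 2 reviews related work, and Sections 3 and 4 set up the problem. Section 5 presents two solutions and Section 6 proves the lower bounds. Section 7 returns to kLNB, and Section 8 concludes.

## 2 RELATED WORK

**Facility relocation.** The relocation of one facility was studied in Euclidean space in [16], and for mobile users on road networks in [18]. The case $k>1$ is the subject of [17]. These works choose the target layout. We take the target as given and use none of their approximation guarantees.

**Moving between solutions.** Fan [10] migrates between two $k$-median solutions in any symmetric metric without extra facilities. Each client stays within twice its old distance plus its new distance, which bounds the cost by three times that of the worse endpoint. Ohsaka and Matsuoka [15] retain half of the smaller endpoint value of a monotone submodular function. We instead ask for a factor of $1$ or $1+\varepsilon$ and minimize the extra resources.

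De Berg, Jansen and Mukherjee [4] bound the buffer needed to reconfigure independent sets, or equivalently vertex covers, in terms of pathwidth. Combined with Lemma 5.1 below, this already keeps each single location within the larger of its two distances, using $O(\sqrt k)$ spares. It does not protect a sum of distances.

**Planar exchange graphs.** Local search has been analyzed through a planar graph linking two solutions [6, 14]. Cohen-Addad, Klein and Mathieu [7] obtain such a graph for $k$-median by contracting Voronoi cells. They also save facilities by deleting some that have no one-to-one counterpart in the other solution. We use both ideas.

**Vector balancing.** The Steinitz lemma orders vectors so that their partial sums stay near a line segment [12]. Theorem 5.5 is a statement of this kind in which the order must also respect a planar graph. Its proof combines rounding along linear dependencies [3] with the classical idea of separating a graph evenly in several weights at once [5, 11].

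## 3 PRELIMINARIES

### 3.1 Road Networks and Mobile Users

A road network is a strongly connected directed graph with positive arc lengths and shortest-path distance $d$. It is *planar* if its underlying undirected graph is planar. It is *symmetric* if every arc has a reverse arc of the same length. The existing facilities $F$ and the candidates $C$ are disjoint sets of vertices, called *sites*. Reference locations are vertices too; points inside roads are handled by subdivision.

A *layout* is a set $H\subseteq F\cup C$ of open sites, and $d(r,H)=\min_{x\in H}d(r,x)$. A *demand* is a nonnegative weight function $w$ on the reference locations. Its cost is
$$D(H)=\sum_r w(r)\,d(r,H).$$
The expected distance of a mobile user over all possible worlds is the cost of the demand given by her location probabilities ([8]; Lemma 4.5 of [17]). The total distance in $k$-FR is the cost of the sum of these demands.

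### 3.2 Separators

We use the following extension of the Lipton–Tarjan theorem [13].

**Lemma 3.1** ([1, 9]). *Let the vertices of a planar graph have nonnegative masses $\mu_x$ and prices $\pi_x$. In polynomial time one can find a vertex set of total price $O\big(\sqrt{\sum_x\pi_x^2}\big)$ whose deletion leaves components that each have at most half of the total mass.*

For unit masses and prices, the same holds for graphs excluding any fixed minor [2].

## 4 PROBLEM DEFINITION

Fix a target layout $F'$ with $|F'|=|F|$. The sites of $A=F\setminus F'$ are *old*, those of $B=F'\setminus F$ are *new*, and those of $F\cap F'$ are *kept*. Let $k=|A|=|B|\ge1$.

**Definition 4.1.** A **schedule** is a sequence of layouts from $F$ to $F'$ in which each step opens at most one site and closes at most one site. It uses $s$ **spares** if its largest layout has $|F|+s$ sites. It is **direct** if it opens only new sites and closes only old ones.

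**Definition 4.2.** Given demands $w_1,\dots,w_g$ with costs $D_1,\dots,D_g$, a schedule has **loss** at most $\varepsilon$ if each of its layouts $H$ satisfies
$$D_i(H)\le(1+\varepsilon)\max\{D_i(F),D_i(F')\}\qquad(i=1,\dots,g).$$
It is **lossless** if this holds with $\varepsilon=0$.

Opening all new sites first is lossless and uses $k$ spares. With many mobile users, little more is possible.

**Example 1.** Place sites $f_1,o_1,\dots,f_k,o_k$ at unit spacing along a two-way road, with each $f_i$ old and each $o_i$ new. For every pair $(i,j)$, one user appears at $f_i$ or $o_j$ with equal probability. Her expected distance is $1/2$ in both $F$ and $F'$, and at least $1$ when both of her sites are closed.

Swapping $f_i$ for $o_i$, one pair after another, leaves the total distance unchanged. To protect every user, however, all new sites must be open as soon as an old one is closed. This takes $k-1$ spares.

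Planarity matters even when $g=1$. Join every old site to every new site by a two-way road of length 2, and put unit weight on each midpoint. The same argument forces $k-1$ spares.

## 5 SOLUTIONS

### 5.1 A Lossless Solution

#### 5.1.1 The exchange graph

For a reference location $r$, write
$$a_r=d(r,F),\qquad b_r=d(r,F'),\qquad m_r=\max\{a_r,b_r\}.$$
Call $r$ *anchored* if $d(r,x)\le m_r$ for some kept site $x$.

Fix an order on the sites for breaking ties. Assign every network vertex $u$ to the site $x\in A\cup B$ minimizing $d(u,x)$. The vertices assigned to $x$ form its *cell*. The *exchange graph* $\Gamma$ has vertex set $A\cup B$, and joins an old site to a new site whenever an arc runs between their cells, in either direction.

**Lemma 5.1.** *$\Gamma$ is a minor of the network's underlying graph. For every location $r$ that is not anchored, $\Gamma$ has an edge $e_r$ whose two ends are within distance $m_r$ from $r$.*

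*Proof.* Suppose $u$ lies in the cell of $x$, and $u'$ lies on a shortest path from $u$ to $x$. Any site preferred to $x$ at $u'$ would also be preferred at $u$. Hence $u'$ lies in the same cell, and cells are connected. Contracting them and deleting unwanted edges gives $\Gamma$.

If $r$ is not anchored, its nearest sites $f\in F$ and $o\in F'$ are old and new, respectively. Take shortest paths from $r$ to both. If a vertex $u$ of the first path lies in the cell of $x$, then
$$d(r,x)\le d(r,u)+d(u,f)=a_r\le m_r.$$
The second path is analogous. The union of the paths is connected and meets both an old cell and a new cell. Some arc of it therefore joins cells of different kinds, and this arc gives $e_r$. □

If $a_r<b_r$, the *home* of $r$ is a nearest site in $F$, which must be old. If $b_r<a_r$, its home is a nearest site in $F'$, which must be new. Otherwise $r$ has no home.

Give each $x\in A\cup B$ a vector $v_x\in\mathbb R^{g+2}$. The first two coordinates are the indicators of $x\in A$ and $x\in B$. The coordinate for demand $i$ is
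$$\sum_{r\text{ with home }x}w_i(r)(b_r-a_r).$$
Summed over all $x$, these coordinates equal $k$, $k$ and $D_i(F')-D_i(F)$.

**Definition 5.2.** Consider a graph with a vector $v_x$ at each vertex. A *state* labels every vertex *waiting*, *active* or *finished*. It is **sound** if:

1. no edge joins a waiting vertex to a finished vertex;
2. there are $t\in[0,1]$ and numbers $y_x\in[0,1]$, equal to $0$ on waiting vertices and $1$ on finished vertices, such that $\sum_x y_xv_x=t\sum_xv_x$.

The *layout of a state* of $\Gamma$ consists of the kept sites, the old sites that are not finished, and the new sites that are not waiting.

**Lemma 5.3.** *Let $H$ be the layout of a sound state of $\Gamma$, with parameter $t$. Then:*

(a) *$d(r,H)\le m_r$ for every reference location $r$;*

(b) *$D_i(H)\le(1-t)D_i(F)+tD_i(F')$ for every $i$;*

(c) *$|A\setminus H|\le tk\le|B\cap H|$, and $|H|-|F|$ is at most the number of active vertices.*

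*Proof.* (a) An anchored location uses a kept site. Otherwise one end of $e_r$ is open, since its old end cannot be finished while its new end is waiting.

(b) For a location $r$ with home $h$, we claim that
$$d(r,H)\le a_r+y_h(b_r-a_r).\tag{1}$$
If $h$ is open, it serves $r$ at distance $\min\{a_r,b_r\}$, which is at most the right side. If $h$ is closed, then either $h$ is old and $y_h=1$, or $h$ is new and $y_h=0$. In both cases the right side equals $m_r$, so (a) applies. A location without a home has $d(r,H)\le m_r=a_r$. Summing these bounds with weights $w_i(r)$ and using condition 2 proves (b).

(c) The first two coordinates give $\sum_{x\in A}y_x=\sum_{x\in B}y_x=tk$. The number of closed old sites falls short of the first sum by between zero and the number of active old sites. The number of open new sites exceeds the second sum by between zero and the number of active new sites. □

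#### 5.1.2 Algorithm design

It remains to pass from "all waiting" to "all finished" through sound states with few active vertices. For later use, we solve a weighted version.

Consider a planar graph with vectors $v_x\in\mathbb R^p$, $p\ge1$, and prices $\pi_x>0$. Define the mass of $x$ as $\mu_x=\pi_x^2$. For a vertex set $Q$, write $v(Q)$, $\pi(Q)$ and $\mu(Q)$ for the sums over $Q$.

Algorithm 1 splits a vertex set $W$ into two parts and a separator $S$. It maintains values $z_x\in[0,1]$ that are constant on each component of the graph induced by $W\setminus S$. A component is *fractional* if its value is neither $0$ nor $1$.

> **Algorithm 1: Sweep($W$)**
>
> 1. If $W=\emptyset$, return. Set $M=\mu(W)$, $S=\emptyset$, $j=0$, and $z_x=1/2$ for all $x\in W$.
> 2. While more than $p+1$ components are fractional, find a linear dependency among their vectors $(v(Q),\mu(Q))$. Shift their values along it until one reaches $0$ or $1$.
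> 3. For each fractional component $Q$ with $\mu(Q)>M/2^{j+1}$, add to $S$ the separator of $Q$ given by Lemma 3.1. All vertices keep their values.
> 4. If a fractional component remains, increase $j$ by one and go to line 2.
> 5. Let $W_1$ and $W_0$ be the sets of vertices in $W\setminus S$ with values $1$ and $0$.
> 6. Activate the vertices of $S$ one by one. Run Sweep($W_1$), then Sweep($W_0$). Finish the vertices of $S$ one by one.

#### 5.1.3 Theoretical study

**Lemma 5.4.** *Line 5 is reached. At that point no edge joins $W_0$ to $W_1$, both sets have mass at most $M/2$, $\pi(S)=O(\sqrt{pM})$, and*
$$v(W_1)+\sum_{x\in S}z_xv_x=\tfrac12v(W).\tag{2}$$

*Proof.* By induction, every fractional component has mass at most $M/2^j$ when round $j$ starts. Since all vertex masses are positive, eventually none remains. Values are constant on components, so no edge joins $W_0$ to $W_1$.

Line 2 preserves the identity $\sum_x z_x(v_x,\mu_x)=\frac12(v(W),M)$. This gives (2) and $\mu(W_1)\le M/2$. The same identity holds for $1-z$, giving $\mu(W_0)\le M/2$.

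In round $j$, at most $p+1$ components are split. They are disjoint and each has mass above $M/2^{j+1}$, so there are also at most $2^{j+1}$ of them. Therefore
$$\pi(S)\le\sum_{j\ge0}\min\{p+1,2^{j+1}\}\cdot O\Big(\sqrt{M/2^j}\Big)=O(\sqrt{pM}),$$
because the terms decrease geometrically on both sides of $2^{j}\approx p$. □

**Theorem 5.5.** *Run on the whole vertex set $V$ of a planar graph, Algorithm 1 takes every vertex from waiting to active to finished. Every state is sound, and its active vertices have total price $O\big(\sqrt{p\sum_x\pi_x^2}\big)$.*

*Proof.* We prove soundness on the subgraph induced by $W$, by induction on $|W|$. The vertices of $S$ are all activated before any vertex of $W$ finishes. They finish only when no vertex of $W$ is waiting. Together with Lemma 5.4 and induction, this gives condition 1.

For condition 2, take $y=0$ and $t=0$ while $S$ is being activated. Take $y=1$ and $t=1$ while it is being finished. During a recursive call, let $(y',t')$ be supplied by induction, and use:

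| Current call | $y$ on $W_1$ | $y$ on $S$ | $y$ on $W_0$ | $t$ |
|---|---|---|---|---|
| Sweep($W_1$) | $y'$ | $t'z$ | $0$ | $t'/2$ |
| Sweep($W_0$) | $1$ | $z+t'(1-z)$ | $y'$ | $(1+t')/2$ |

Equation (2) also says that $v(W_0)+\sum_{x\in S}(1-z_x)v_x=\frac12v(W)$. Hence $\sum_x y_xv_x=t\,v(W)$ in both rows.

All active vertices lie in the separators of the calls currently in progress. A call at depth $j$ has mass at most $\mu(V)/2^j$. Their prices thus sum to at most $\sum_jO\big(\sqrt{p\,\mu(V)/2^j}\big)=O\big(\sqrt{p\,\mu(V)}\big)$. □

For rational data the algorithm runs in polynomial time. Each nonempty call removes a vertex or splits its set into two nonempty parts, so there are $O(|V|)$ calls. Each has $O(1+\log(M/\min_x\mu_x))$ rounds, and line 2 can be implemented by computing a vertex of a polytope.

**Theorem 5.6.** *On a planar road network, for every target $F'$ and any $g\ge1$ demands, a direct lossless schedule with $O(\sqrt{gk})$ spares can be computed in polynomial time. Each of its layouts $H$ satisfies $d(r,H)\le\max\{a_r,b_r\}$ for all reference locations $r$. Moreover, for some $t$ with $|A\setminus H|\le tk\le|B\cap H|$,*
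$$D_i(H)\le(1-t)D_i(F)+tD_i(F')\qquad(i=1,\dots,g).$$

*Proof.* By Lemma 5.1, $\Gamma$ is planar. Apply Theorem 5.5 with unit prices and $p=g+2$. Open each new site when it is activated, and close each old site when it is finished. Lemma 5.3 gives all the claims. □

Only unit prices were used. By [2], the theorem also holds for networks excluding any fixed minor, with a constant depending on that minor.

Call a user *conflicted* if the relocation improves one of her reference locations and worsens another. Only these users need their own coordinate.

**Corollary 1.** *On a planar network with $q$ conflicted users, $O(\sqrt{(q+1)k})$ spares suffice for a direct schedule that is lossless for the total distance and for every user.*

*Proof.* Take as demands the total and the $q$ conflicted users. For any other user, the expectation of $m_r$ equals the larger of her initial and final expected distances. The bound $d(r,H)\le m_r$ therefore protects her. □

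### 5.2 A Solution Independent of k

Now let the network be planar and symmetric. We save spares in two ways. An old and a new site that are nearest to each other can share one facility. If many sites have no such partner, some can be left closed cheaply, which frees facilities to serve as spares.

For $x\in A\cup B$, let $\eta(x)$ be the nearest site of the opposite kind (new or old), with ties broken by the order used for cells. If $\eta^2(x)=x$, then $\{x,\eta(x)\}$ is a *twin pair*. All other old and new sites are *single*. There are equally many old and new singles; let $\nu$ be the number of each.

**Lemma 5.7.** *Every twin pair is an edge of $\Gamma$. Also, $d(x,\eta^2(x))\le2d(x,\eta(x))$, and the only cycles of $\eta^2$ are fixed points.*

*Proof.* Consider a shortest path between twins $f\in A$ and $o\in B$. If one of its vertices preferred another old site to $f$, then $o$ would prefer that site too, contradicting $\eta(o)=f$. Other new sites are excluded in the same way. The path thus stays in the cells of $f$ and $o$, so these cells are adjacent.

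We have $d(\eta(x),\eta^2(x))\le d(x,\eta(x))$, which gives the distance bound. Along a cycle of $\eta$ all these distances are equal. The tie rule then puts $\eta^2(x)$ no later than $x$ for every $x$ on the cycle, forcing $\eta^2(x)=x$. □

Put $w=\sum_iw_i$ and $T=\sum_r w(r)(a_r+b_r)$.

**Lemma 5.8.** *There is an absolute constant $c\ge1$ with the following property. If $T>0$ and $K\ge\max\{\nu,1\}$, some direct schedule uses at most $c\sqrt{gK}$ spares and satisfies, at all times and for all $i$,*
$$D_i(H)\le\max\{D_i(F),D_i(F')\}+cT\sqrt{g/K}.$$

*Proof.* Contract every twin pair in $\Gamma$ and add its two vectors. The resulting graph is planar by Lemma 5.7.

Let $x$ be a pair with new site $o$. Define its load $\ell_x$ as the sum of $w(r)m_r$ over the locations $r$ for which $o$ is the home or an end of $e_r$. Each location contributes to at most two loads, so $\sum_x\ell_x\le2T$. Give singles price $1$, and give a pair $x$ the price
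$$\pi_x=\min\{1,\;K\ell_x/T+1/k\}.$$
Call the pair *light* if $\pi_x<1$. Since
$$\sum_x\pi_x^2\le\sum_x\pi_x\le2\nu+2K+1\le5K,$$
Theorem 5.5 gives sound states whose active vertices have price $O(\sqrt{gK})$.

Giving both twins the label and $y$-value of their pair yields a sound state of $\Gamma$. Let $H^+$ be its layout. Our actual layout $H$ is $H^+$ without the new sites of active light pairs. Thus a light pair performs one swap when it finishes, and the schedule is direct.

*Spares.* Twins contribute equally to $\sum_Ay_x$ and $\sum_By_x$. The sums over old singles and over new singles are therefore equal. As in Lemma 5.3(c), singles contribute at most the number of active singles to $|H|-|F|$. A pair contributes one if it is active and not light, and zero otherwise. So $|H|-|F|$ is at most the active price.

*Cost.* The proof of Lemma 5.3(b) serves each location $r$ from a site $o\in H^+$ within distance $m_r$. This site is its home, an end of $e_r$, or a kept site. If $o\notin H$, then $o$ is the new site of an active light pair, and its twin $f$ is open.

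In that case an anchored $r$ can use a kept site within distance $m_r$. Otherwise some old site is within $m_r$ of $r$, so $d(o,f)\le2m_r$. Either way, the distance used in that proof grows by at most $2m_r$. Each $D_i(H)$ therefore exceeds the bound of Lemma 5.3(b) by at most
$$2\sum_{x\text{ active, light}}\ell_x\le\frac{2T}{K}\cdot O(\sqrt{gK})=O\big(T\sqrt{g/K}\big).\qquad\square$$

**Theorem 5.9.** *On a symmetric planar road network, for every target $F'$, any $g\ge1$ demands and any $0<\varepsilon\le1$, there is a direct schedule with loss at most $\varepsilon$ and $O(g^2/\varepsilon)$ spares.*

*Proof.* A demand of cost zero in both $F$ and $F'$ is supported on kept sites and can be ignored. Scale the others so that $\max\{D_i(F),D_i(F')\}=1$. We may then assume $0<T\le2g$. Set $K_0=g(26cg/\varepsilon)^2$.

If $\nu\le K_0$, apply Lemma 5.8 with $K=K_0$. It uses at most $26c^2g^2/\varepsilon$ spares and has loss at most $\varepsilon$.

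Suppose $\nu>K_0$, and put $\rho=\lceil c\sqrt{g\nu}\rceil$. Then $\rho\le2c\sqrt{g\nu}\le\nu/2$. We first find $\rho$ old singles that are cheap to close together.

By Lemma 5.7, the edges $\{f,\eta^2(f)\}$ for old singles $f$ form a forest on $A$. In a 2-coloring of this forest, one class contains at least $\nu/2$ singles. Assign each location to a nearest site of $F$. Let the *burden* of a site be the sum of $w(r)(a_r+b_r)$ over its locations. Let $R$ consist of the $\rho$ singles of least burden in that class. Their total burden is at most $2\rho T/\nu$.

Consider a location $r$ assigned to $f\in R$. If one of its nearest sites in $F'$ is kept, then $d(r,F\setminus R)\le b_r$. Otherwise $d(f,\eta(f))\le a_r+b_r$. The site $\eta^2(f)$ has the other color, so it stays open, and it is within $a_r+2(a_r+b_r)$ of $r$. Hence closing $R$ raises every $D_i$ by at most $4\rho T/\nu$.

Symmetrically, choose a set $R'$ of $\rho$ new singles whose removal from $F'$ obeys the same bound. The schedule has three phases:

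1. Close $R$.
2. Move from $F\setminus R$ to $F'\setminus R'$, using Lemma 5.8 with $K=\nu$.
3. Open $R'$.

The lemma applies because twins remain twins when singles are deleted. The value of $T$ for the reduced instance is at most $T+8\rho T/\nu\le5T$. Phase 2 has at most $|F|-\rho+c\sqrt{g\nu}\le|F|$ open sites, so this case needs no spare at all. Layouts in phases 1 and 3 contain $F\setminus R$ and $F'\setminus R'$, respectively. Throughout,
$$D_i(H)\le1+\frac{4\rho T}{\nu}+5cT\sqrt{g/\nu}\le1+26cg\sqrt{g/\nu}\le1+\varepsilon.\qquad\square$$

## 6 LOWER BOUNDS

### 6.1 The Instances

Let $n$ be a positive multiple of 4. A *block* is an $n\times n$ grid in which each row is closed into a cycle. It is planar: the rows are concentric ring roads. Color its vertices alternately old and new, giving $N=n^2/2$ sites of each kind. A *padding pair* is one edge joining an old site to a new site. Every edge of a block or padding pair is a two-way road of length 2, with a reference location at its midpoint.

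An instance consists of some blocks and enough padding pairs to have $k$ old sites. These pieces are joined in a chain by two-way roads of length $L\ge2$ between sites. We set $F=A$ and $C=F'=B$.

An edge of a block or padding pair is *bare* in a layout if both its ends are closed. Its midpoint then has distance at least 3, and otherwise has distance 1. A closed site is at distance at least 2 from every open site.

**Lemma 6.1.** *Fix a layout and a block. Let $X$ consist of the block's closed old sites and open new sites. If the block has $N+\sigma$ open sites and $\beta$ bare edges, then*
$$4\sigma+3\beta\ge\frac{4|X|(n^2-|X|)}{n^3}.$$

*Proof.* Let $\delta$ count the edges with both ends open. Exactly $\beta+\delta$ edges of the block leave $X$.

We use four perfect matchings. Two consist of alternate row edges. The third joins rows $1$ and $2$, rows $3$ and $4$, and so on. The fourth joins rows $2$ and $3$, rows $4$ and $5$, and so on, and uses alternate edges within rows $1$ and $n$. Every edge lies in one or two of these matchings.

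In any perfect matching, the number of edges with both ends open minus the number of bare edges is $\sigma$. Summing over the four gives $\delta\le4\sigma+2\beta$, so $\beta+\delta\le4\sigma+3\beta$.

Now route each ordered pair of vertices in the ordinary grid, first along a row and then along a column. Each edge lies on at most $2n\max_j j(n-j)=n^3/2$ routes. The $2|X|(n^2-|X|)$ routes with exactly one end in $X$ each use an edge leaving $X$. Hence $\beta+\delta\ge4|X|(n^2-|X|)/n^3$. □

### 6.2 Results

Neither theorem below assumes that the schedule is direct.

**Theorem 6.2.** *For all $g\ge1$ and $k\ge8$, there is a symmetric planar instance with $g$ users and an optimal $k$-FR target that hurts no user, such that every schedule that is lossless for each user needs at least $\min\{k,\sqrt{gk}\}/182$ spares.*

*Proof.* Take $q=\min\{g,\lfloor k/8\rfloor\}$ blocks. Let $n$ be the largest multiple of 4 with $qn^2/2\le k$. Then $n\ge4$, and $2n\ge n+4>\sqrt{2k/q}$.

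For $i\le q$, user $i$ has weight $1$ on each old site of block $i$, weight $2/q$ on each new site of every block, and weight $3N$ on every midpoint. These users have equal total weight, so we omit the common normalization to probabilities. Any remaining users stay at a midpoint.

Let $Z$ be the total midpoint weight of one of the first $q$ users. In a layout $H$, let $\beta$ count all bare edges, let $\alpha_i$ count the closed old sites of block $i$, and let $\omega$ count the open new sites of all blocks. For $i\le q$,
$$D_i(H)\ge Z+6N\beta+2\alpha_i+4N-4\omega/q,\tag{3}$$
while $D_i(F)=Z+4N$ and $D_i(F')=Z+2N$.

We first check that $F'$ is optimal. A layout with a bare edge is no better than $F'$ for any user. In a layout without bare edges, every piece has at least half its sites open, because it has a perfect matching. If also $|H|=|F|$, then $\sum_i\alpha_i=\omega\le qN$. Summing (3) gives at least $q(Z+2N)$, as required.

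Now consider a lossless schedule. By (3), it never has a bare edge. The count $\omega$ changes by at most one per step, so at some moment $\omega=qN/4$. At that moment (3) gives $\alpha_i\le2\omega/q=N/2$ for every $i\le q$.

The set $X_i$ of Lemma 6.1 thus has at most $N/2+N=3n^2/4$ elements, and the lemma gives $\sigma_i\ge|X_i|/(4n)$. Every padding pair has an open site. Consequently
$$|H|-|F|\ge\sum_i\sigma_i\ge\frac{\omega}{4n}=\frac{qn}{32}>\frac{\sqrt{qk}}{32\sqrt2}.$$
The claim follows from $q\ge\min\{g,k\}/16$. □

**Theorem 6.3.** *Let $s\ge0$ and $k\ge32(s+1)^2$ be integers, and let the only demand be the total distance.*

(a) *On some symmetric planar instance, every schedule to an optimal target $F'$ with at most $s$ spares has loss greater than $1/(96(s+1))$.*

(b) *For every $\lambda>0$, there is a planar instance with asymmetric lengths on which every such schedule has loss greater than $\lambda$.*

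*Proof.* (a) Use one block, with $n=8(s+1)$. Put weight 1 on each of its $2n^2-n$ midpoints. Spread total weight $1/2$ evenly over its new sites, and total weight 1 evenly over the padding midpoints, if there are any. Then $D(F)\le2n^2$ and $D(F')=D(F)-1$. The target is optimal, since it gives every weighted location its least possible distance.

Choose $L$ so large that a bare padding pair alone causes more than the stated loss. We may then assume that no padding pair is ever bare, so the block always has $\sigma\le s$.

At some moment exactly $n^2/4$ of the block's new sites are open. Then $n^2/4\le|X|\le3n^2/4$, and Lemma 6.1 gives
$$3\beta\ge3n/4-4s=2s+6.$$
Thus $D(H)-D(F)\ge2\beta-1>n/6$. The loss exceeds $(n/6)/(2n^2)=1/(96(s+1))$.

(b) In the same instance, give every arc from a site to a midpoint length $L$. Reduce the total weight on new sites to $1/(L+1)$. The target remains optimal, and $D(F')<D(F)\le2n^2$. The counting in (a) shows that some edge of the block or of a padding pair becomes bare. Its midpoint has weight at least $1/k$ and distance at least $L$. Taking $L$ large proves the claim. □

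Theorems 5.6 and 6.2, with the trivial bound $k$, give the worst-case value $\Theta(\min\{k,\sqrt{gk}\})$ for lossless schedules on planar networks.

For the total distance on symmetric planar networks, Theorem 6.3(a) shows that guaranteeing loss at most $\varepsilon$ requires
$$s+1>\min\Big\{\sqrt{k/32},\ \frac1{96\varepsilon}\Big\}.$$
Theorems 5.6 and 5.9 match this up to constants.

## 7 THE FAILURE SCENARIO OF kLNB

The failure example in [17] needs two simultaneous moves. A block shows that all $k$ moves can be needed together, even on a symmetric planar network. Take the instance of Theorem 6.3(a) without padding. Any layout of size $|F|$ other than $F$ and $F'$ has $\sigma=0$ and $0<|X|<n^2$. By Lemma 6.1 it has a bare edge, so it costs at least $D(F)+1$. Every relocation of between $1$ and $k-1$ facilities therefore makes service strictly worse.

A small number of extra facilities removes this all-or-nothing behavior.

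**Corollary 2.** *On a planar road network, suppose that relocating $k$ facilities reduces the total distance by $\Delta\ge0$. For every $j\in\{0,\dots,k\}$, one can close exactly $j$ of the old sites and open at most $j+O(\sqrt k)$ of the new ones, reducing the total distance by at least $j\Delta/k$. These choices can be nested as $j$ grows.*

*Proof.* Apply Theorem 5.6 with $g=1$, and stop when $j$ old sites are closed. At that moment $t\ge j/k$. □

A monotone submodular gain would provide such proportional progress automatically. The gain in $k$-FR is not submodular [17], but on planar networks $O(\sqrt k)$ spares restore this consequence of submodularity.

## 8 CONCLUSION

We determined how many spare facilities a relocation needs on a planar road network. Protecting $g$ demands exactly takes $\Theta(\min\{k,\sqrt{gk}\})$ spares in the worst case. With symmetric lengths, protecting the total distance up to a factor $1+\varepsilon$ takes $\Theta(\min\{\sqrt k,1/\varepsilon\})$, up to an additive constant. We have not determined the best dependence on $g$ in Theorem 5.9. Our lower bounds also leave open what can be gained by placing temporary facilities outside $F\cup C$.
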